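# Conjugate and scalable beta and Dirichlet regression through optimal latent counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beta regression and Dirichlet regression are the standard models for continuous proportions and compositions, but they have had no counterpart of Pólya-Gamma augmentation. Recent work obtains conditionally normal likelihoods by replacing the beta distribution with a new family. We show that the standard models can be kept. Given explicit latent variables that can be sampled exactly, a Dirichlet likelihood is multinomial in its mean and gamma in its precision. Beta and Dirichlet regression therefore reduce to binomial and multinomial regression under any link, and have tuning-free Gibbs samplers under the usual links. In every dimension and at every parameter value, the expected number of latent trials is within a factor 3.7 of the minimum over all such reductions. The factor tends to one as the mean approaches the boundary or the number of parts grows. For logit beta regression with known precision and up to $n^{1-\delta}$ random covariates, the sampler mixes in $O(\log n)$ iterations from every starting point, although the likelihood is not log-concave.

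*Keywords: Bayesian; Compositional data; Conditional conjugacy; Data augmentation; Mixing time.*

## 1 Introduction

Many responses are proportions that do not come from counting, such as vegetation cover, budget shares and tissue composition. The default model for one proportion is beta regression (Ferrari and Cribari-Neto, 2004), and for several parts it is Dirichlet regression. Douma and Weedon (2019) review both.

For proportions that do come from counts, Bayesian computation is well developed. The augmentations of Albert and Chib (1993) and Polson et al. (2013) make probit and logit likelihoods conditionally normal, so that random effects, spatial processes and shrinkage priors can be handled as in a linear model. These tools have not applied to beta or Dirichlet regression, because the mean enters the likelihood through gamma functions.

There have been two responses to this difficulty. The first is to change the model. Lee et al. (2025) introduce cobin and micobin regression, which are conditionally normal under the cobit link by Kolmogorov-Gamma augmentation. They report roughly twenty times more effective samples per unit time than spatial beta regression fitted in Stan, and leave compositional responses for future work. Lederman and Schein (2026) construct a median-parametrized family that admits Pólya-Gamma updates. The second response is to augment the gamma functions directly (He et al., 2021; Hamura et al., 2022). This gives tractable updates for shape parameters, in the latter paper with a Metropolis correction, but not normal updates for the coefficients of a logit or probit mean. To our knowledge, no exact augmentation of that kind is known for beta or Dirichlet regression.

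This article provides one. We attach to each Dirichlet observation a finite vector of latent counts, given which the likelihood of the mean is exactly multinomial (Theorem 1). The construction does not involve the link or the prior. Any posterior update for binomial or multinomial data can therefore be used for beta or Dirichlet data after one additional step.

Latent trials cost computing time and add missing information, so we also determine how many are needed. For precision $\phi$, the least possible expected number is of order $1+\phi\,\mathbb E\log(1/\min_kY_k)$. Our construction attains the minimum within a factor 3.7, and asymptotically attains it exactly near the boundary and in high dimension (Theorem 2).

Finally, we show that the resulting sampler for beta regression mixes in $O(\log n)$ iterations, uniformly over starting points (Theorem 3). The minorization constants of Choi and Hobert (2013) and Lee et al. (2025) are exponentially small in $n$; see Brown and Khare (2026) for a stronger form of ergodicity for their samplers. The polynomial bounds for binary regression of Lee and Zhang (2024) and Ascolani and Zanella (2025) use log-concavity, which fails here.

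Section 2 constructs the latent counts and establishes their optimality. Section 3 presents the Gibbs sampler and its convergence properties, and Section 4 discusses limitations. The exact sampler for the counts is in Appendix S.1, and the remaining proofs are in Appendix S.2.

## 2 Latent counts for beta and Dirichlet models

### 2.1 Collision distribution and mixture identity

Let $\mathbb S$ be the open probability simplex in $\mathbb R^K$, $K\ge2$. For vectors with nonnegative entries, write $|a|=\sum_ka_k$, $\mu^a=\prod_k\mu_k^{a_k}$ and $y_{\min}=\min_ky_k$. The Dirichlet density with mean $\mu\in\mathbb S$, precision $\phi>0$ and shape $\alpha=\phi\mu$ is

$$p(y;\mu,\phi)=\frac1{B(\alpha)}\prod_{k=1}^Ky_k^{\alpha_k-1},\qquad B(\alpha)=\frac{\prod_k\Gamma(\alpha_k)}{\Gamma(\phi)},\qquad y\in\mathbb S .$$

The beta distribution is the case $K=2$. We write $\psi$ for the digamma function and $\gamma$ for Euler's constant.

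**Definition 1 (collision distribution).** Draw independently

$$\xi_{jk}\sim\mathrm{Bernoulli}\Big(\frac{\alpha_k}{j+\alpha_k}\Big),\qquad T_j\sim\mathrm{Exp}(\text{rate }j+\phi),\qquad j=0,1,2,\dots,\quad k=1,\dots,K .$$

Call level $j$ a *collision* if $\sum_k\xi_{jk}\ge2$, and let $\mathcal J$ be the set of collisions. We write $(L,T)\sim\mathrm{Col}(\alpha)$ for

$$L_k=\sum_{j\in\mathcal J}\xi_{jk},\qquad T=\sum_{j\in\mathcal J}T_j .$$

Level 0 is always a collision. When $K=2$, both $L_1$ and $L_2$ equal the number of collisions. This is a sum of independent Bernoulli variables with probabilities $\alpha_1\alpha_2/\{(j+\alpha_1)(j+\alpha_2)\}$.

**Theorem 1.** *The set $\mathcal J$ is almost surely finite, and the following hold.*

*(a) There is a measure $w$, not depending on $\alpha$, such that for all $\alpha\in(0,\infty)^K$,*

$$\frac{\Pr(L=\ell,\,T\in dt)}{B(\alpha)}=\alpha^\ell e^{-\phi t}\,w(\ell,dt).\tag{1}$$

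*(b) Given $Y=y$ from $p(\cdot\,;\mu,\phi)$, draw independently $(L,T)\sim\mathrm{Col}(\alpha)$ and $M_k\sim\mathrm{Poisson}\{\alpha_k\log(y_k/y_{\min})\}$. Set*

$$N=L+M,\qquad \tilde T=T+\log(1/y_{\min}).$$

*With respect to a measure not depending on $(\mu,\phi)$, the triple $(Y,N,\tilde T)$ has density*

$$\mu^N\times\phi^{|N|}e^{-\phi\tilde T}.\tag{2}$$

Thus $N$ acts as the outcome of $|N|$ multinomial trials with cell probabilities $\mu$. The variable $\tilde T$ is needed only for a conjugate update of $\phi$.

**Remark 1.** A finite sum $\sum_{j<m}\xi_{jk}$ is the Chinese restaurant table count (Antoniak, 1974), which is used to augment Dirichlet-multinomial and negative binomial models (Teh et al., 2006; Zhou and Carin, 2015). An observed Dirichlet vector corresponds to infinitely many customers, and the table counts then diverge. The new step is to discard every level with a single success. The total odds of a single success at level $j\ge1$ are $\sum_k\alpha_k/j=\phi/j$, which is free of $\mu$. These outcomes can therefore be merged with the empty outcome without destroying the multinomial form. The other ingredients are known: Weierstrass's product for the gamma function, and the Poisson expansion of an exponential factor (as in Galy-Fajou et al., 2019; Hamura et al., 2022).

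### 2.2 Optimality of the number of latent trials

We compare $N$ with every other way of obtaining a multinomial likelihood.

**Definition 2 (count representation).** Fix $\phi$. A count representation is a kernel $\rho_y$ of nonnegative measures on $[0,\infty)^K$ such that

$$p(y;\mu,\phi)=\int\mu^a\rho_y(da)\qquad\text{for all }y,\mu\in\mathbb S .$$

Its latent count $A$ has conditional law $\mu^a\rho_y(da)/p(y;\mu,\phi)$ given $y$.

Non-integer counts are allowed. Any augmentation whose complete likelihood is proportional to $\mu^{a(Z)}$, for a latent variable $Z$ on any space, gives such a representation.

**Theorem 2.** *Let $K\ge2$, $\phi>0$ and $\mu\in\mathbb S$. Let $N$ be as in Theorem 1, and let $A$ come from any count representation.*

*(a) For every $y\in\mathbb S$ and $t\in(0,1)$,*

$$\mathbb E(|N|\mid y)\le K+\phi\{\gamma+\log(1/y_{\min})\},\tag{3}$$

$$\mathbb E(|N|\mid y)\le\frac{-\log(1-t)}{t}\,\mathbb E(|A|\mid y)+\phi\{\gamma+\log(e/t)\}.\tag{4}$$

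*(b) Let $Y\sim p(\cdot\,;\mu,\phi)$ and $\Lambda=\mathbb E\log(1/Y_{\min})$. Then*

$$1+\phi\Lambda\le\mathbb E|N|\le1+\phi(\Lambda+\gamma),\qquad \mathbb E|N|\le3.7\,\mathbb E|A| .\tag{5}$$

*If $\Lambda>1$, then also*

$$\mathbb E|A|\ge\Big(1-\frac{3+\log\Lambda}{\Lambda}\Big)\mathbb E|N| .\tag{6}$$

*(c) In the setting of (b), $\mathbb EA=\mu\,\mathbb E|A|$ whenever $\mathbb E|A|<\infty$.*

By Jensen's inequality, $\Lambda\ge\log(1/\mu_{\min})\ge\log K$. Hence (6) shows that $N$ is optimal up to a factor $1+o(1)$ as $\mu_{\min}\to0$, uniformly in $\phi$. This includes every sequence with $K\to\infty$.

By part (c), the expected complete-data information for $\mu$ is that of $\mathbb E|A|$ multinomial trials. Consequently, for known $\phi$ and any differentiable link and design, the complete-data information matrix of our augmentation is at most 3.7 times that of any competitor in Definition 2. The ratio of complete to observed information determines the local rate of EM (Dempster et al., 1977), and that of the Gibbs sampler under a normal approximation (Sahu and Roberts, 1999). For the beta distribution this ratio stays bounded near the boundary.

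**Proposition 1.** *For $K=2$ and every $\mu$, the expected information about $\mu_1$ in $(Y,N)$ is at most $4+\log(1+\phi)$ times that in $Y$.*

### 2.3 Regression models and hierarchical extensions

Apply Theorem 1 to independent responses $Y_i\sim p(\cdot\,;\mu_i,\phi_i)$. Parameters that enter only through the means then have conditional likelihood $\prod_i\mu_i^{N_i}$. This has the following consequences.

*Beta regression.* Under the logit or probit link, the augmentation of Polson et al. (2013) or Albert and Chib (1993) makes the likelihood normal in the linear predictors. Fixed effects and Gaussian random effects, including spatial ones, can be drawn in one block.

*Dirichlet regression.* Under the softmax link, the category-wise Pólya-Gamma updates of Polson et al. (2013) apply. Under the stick-breaking link of Linderman et al. (2015), all coefficients are jointly normal.

*Conjugate priors.* Suppose the responses share $(\mu,\phi)$, with independent $\mathrm{Dirichlet}(a_0)$ and $\mathrm{Gamma}(b_0,b_1)$ priors. By (2), the full conditionals are $\mathrm{Dirichlet}(a_0+\sum_iN_i)$ and $\mathrm{Gamma}(b_0+\sum_i|N_i|,\,b_1+\sum_i\tilde T_i)$. Mixtures over an observation-specific precision, which parallel the micobin construction, are handled by conditioning on $\phi_i$.

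*Varying precision.* Let $\phi_i=\Phi s_i$, where $\Phi$ is a fixed upper bound and $\mathrm{logit}(s_i)$ is linear in covariates. Draw $N_{i0}\sim\mathrm{Poisson}\{\Phi(1-s_i)\tilde T_i\}$. The second factor of (2) becomes proportional to $s_i^{|N_i|}(1-s_i)^{N_{i0}}$, so the precision model is also a binomial regression.

## 3 Inference with collision augmentation

### 3.1 Blocked Gibbs sampler

From now on $y_i$ and $\mu_i$ denote scalars in $(0,1)$. Consider

$$y_i\sim\mathrm{Beta}\{\phi\mu_i,\phi(1-\mu_i)\},\qquad \mathrm{logit}(\mu_i)=\eta_i=x_i^\top\beta,\qquad\beta\sim \mathcal N_p(0,\Sigma),\tag{7}$$

with design matrix $X$, and let $z_i=\mathrm{logit}(y_i)$. Polson et al. (2013) show that for $b>0$,

$$\frac{e^{a\eta}}{(1+e^\eta)^b}=2^{-b}e^{(a-b/2)\eta}\int_0^\infty e^{-\omega\eta^2/2}\,p_{\rm PG}(\omega;b,0)\,d\omega .\tag{8}$$

The normalized integrand is the $\mathrm{PG}(b,\eta)$ density, whose mean is $b\tanh(\eta/2)/(2\eta)\le b/(1+|\eta|)$. Combining (2) and (8) gives the following sampler.

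**Algorithm 1** (one iteration for model (7)).

1. Draw $\phi$ from its conditional distribution given $\beta$ and the data.
2. For each $i$, draw the number of collisions $L_i$ for the shape $(\phi\mu_i,\phi(1-\mu_i))$, and set
$$N_{i1}=L_i+\mathrm{Poisson}\{\phi\mu_i\max(z_i,0)\},\qquad N_{i2}=L_i+\mathrm{Poisson}\{\phi(1-\mu_i)\max(-z_i,0)\}.$$
3. For each $i$, draw $\omega_i\sim\mathrm{PG}(N_{i1}+N_{i2},\eta_i)$.
4. Draw $\beta\sim \mathcal N_p(\Sigma_\omega X^\top\kappa,\Sigma_\omega)$, where $\Sigma_\omega^{-1}=X^\top\mathrm{diag}(\omega)X+\Sigma^{-1}$ and $\kappa_i=(N_{i1}-N_{i2})/2$.

Steps 1–3 draw $(\phi,N,\omega)$ jointly given $\beta$, so this is a two-block Gibbs sampler. The likelihood is log-concave in $\phi$, because the natural parameter of the beta family is linear in $\phi$. Under a log-concave prior, step 1 can therefore use adaptive rejection sampling (Gilks and Wild, 1992).

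### 3.2 Uniform ergodicity and mixing time

Let $P$ be the transition kernel of $\beta$, and let $\pi$ be its posterior. The guarantee that Lee et al. (2025) give for cobin and micobin regression also holds for beta regression.

**Proposition 2.** *If the prior of $\phi$ is proper and supported on a bounded interval, then Algorithm 1 is uniformly ergodic for every design and every $y\in(0,1)^n$.*

For a useful rate, the obstacle is that the likelihood need not be log-concave in $\eta$. For example, when $y=1/2$ and $\phi\ge2$, the log-likelihood is strictly convex for all sufficiently negative $\eta$. Mixing is nevertheless fast for data drawn from the model.

**Theorem 3.** *Fix $\phi,\tau,R>0$ and $\delta\in(0,1)$, and let $p\le n^{1-\delta}$. Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. from the beta regression model with precision $\phi$ and coefficient $\beta^*$, where $\|\beta^*\|\le R$. Suppose that for all unit vectors $u$,*

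$$\mathbb E(x_i^\top u)^2\ge1/R,\qquad\mathbb E\exp\{(x_i^\top u)^2/R\}\le2 .$$

*Run Algorithm 1 with $\phi$ known and $\Sigma=\tau^2I$. There are $c,C>0$, depending only on $(\phi,\tau,R,\delta)$, such that with probability at least $1-C/n$ over the data,*

$$\sup_{\beta\in\mathbb R^p}\|P^t(\beta,\cdot)-\pi\|_{\rm TV}\le n^2e^{-ct}\qquad\text{for all }t\ge1 .$$

The assumptions allow an intercept and Gaussian covariates. The geometric rate is free of $n$ and $p$, and no warm start is needed.

### 3.3 Sampling collision random variables

Although Definition 1 involves infinitely many levels, no truncation is needed. Levels up to $\lceil\phi\rceil$ are simulated directly. Later collisions are rare, and can be found by thinning a finite Poisson process.

**Proposition 3.** *Algorithm S.1 returns an exact draw from $\mathrm{Col}(\alpha)$ using $O\{K(1+\phi)\}$ expected elementary operations and uniform variates.*

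A $\mathrm{PG}(b,\eta)$ variable with integer $b$ is a sum of $b$ independent $\mathrm{PG}(1,\eta)$ variables, each of bounded expected cost (Polson et al., 2013). By (3), steps 2 and 3 of Algorithm 1 therefore cost $O\{1+\phi(1+|z_i|)\}$ for observation $i$, whatever the current value of $\beta$. This is linear in the precision, as is the cost of the Kolmogorov-Gamma sampler of Lee et al. (2025).

## 4 Discussion

Conditional conjugacy is available for the standard models of proportional and compositional data, under their standard links. The choice between beta regression and its recent alternatives can therefore rest more on statistical grounds. The augmentation leaves the posterior unchanged, so the sensitivity to outliers and misspecification documented by Lee et al. (2025) remains, as does the need to treat exact zeros separately.

The results have three limitations. Theorem 2 establishes optimality for the number of trials and the complete-data information, and does not compare finite-sample mixing times. Theorem 3 covers beta regression with known precision and a bounded signal; rates for unknown precision, random effects and $K>2$ remain open. Finally, Proposition 1 controls only the count step. The Pólya-Gamma step can still be slow when nearly all means are close to 0 or 1, and may then be replaced by any other update for binomial regression. We report no numerical comparisons, and these are a natural next step.

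# Appendices

## S.1 Collision sampler

At level $j\ge1$, the probability of no success is $\prod_k(1+\alpha_k/j)^{-1}$. The probability of exactly one success is $\phi/j$ times this. The collision probability $q_j$ therefore satisfies

$$1-q_j=\frac{1+\phi/j}{\prod_k(1+\alpha_k/j)} .\tag{S.1}$$

Put $u=\phi/j$. Since $\prod_k(1+\alpha_k/j)\le e^u$ and $\log(1+u)\ge u-u^2/2$,

$$q_j\le1-(1+u)e^{-u}\le1-e^{-u^2/2}.\tag{S.2}$$

In particular, $q_j\le r_j:=1-\exp[-\phi^2/\{2j(j-1)\}]$ for $j\ge2$.

**Algorithm S.1** (sampling from $\mathrm{Col}(\alpha)$).

1. Set $J=\lceil\phi\rceil$. Draw the rows $\xi_0,\dots,\xi_J$ and keep the collisions.
2. Generate in increasing order the points $U_l$ of a Poisson process of rate $\phi^2/(2J)$ on $(0,1)$. Call the distinct values of $\lceil J/U_l\rceil$ candidates.
3. Keep each candidate $j$ with probability $q_j/r_j$. If it is kept, draw $\xi_j$ conditionally on $|\xi_j|\ge2$.
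4. Draw $T_j$ for each kept level, and return the sums of $\xi_j$ and $T_j$ over the kept levels.

*Proof of Proposition 3.* For $j>J$, the points sent to $j$ are those in $[J/j,\,J/(j-1))$. Their number is Poisson with mean $\phi^2/\{2j(j-1)\}$, independently over $j$. Each such level is thus a candidate with probability $r_j$ and is kept with probability $q_j$, independently. This proves exactness.

The expected number of Poisson points is at most $\phi/2$. For the conditional draw in step 3, a backward recursion gives the probabilities that coordinates $k,\dots,K$ contain at least one and at least two successes. The coordinates can then be drawn in order. Each level visited thus costs $O(K)$. ∎

## S.2 Proofs

Throughout, $h(x)=\log\Gamma(1+x)$. This function is smooth and convex on $[0,\infty)$, with $h(0)=0$ and $h'(0)=-\gamma$. For $0<x\le x'$,

$$h'(x)=\psi(x)+\frac1x,\qquad h'(x')-h'(x)=\sum_{j\ge1}\Big(\frac1{j+x}-\frac1{j+x'}\Big)\le\log\frac{x'}x .\tag{S.3}$$

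The inequality holds because $h''(x)=\sum_{j\ge1}(j+x)^{-2}\le1/x$. We also use $\psi'(x)=\sum_{j\ge0}(j+x)^{-2}\ge\max(x^{-1},x^{-2})$.

### S.2.1 Proof of Theorem 1

By (S.2), $\sum_jq_j<\infty$, so $\mathcal J$ is finite by the Borel–Cantelli lemma. Apply Weierstrass's product $1/\Gamma(1+x)=e^{\gamma x}\prod_{j\ge1}(1+x/j)e^{-x/j}$ to (S.1). The exponential factors cancel because $\sum_k\alpha_k=\phi$, leaving

$$\prod_{j\ge1}(1-q_j)=\frac{\prod_k\Gamma(1+\alpha_k)}{\Gamma(1+\phi)}=B(\alpha)\frac{\alpha_1\cdots\alpha_K}{\phi}.$$

Fix a finite set $I\subset\{1,2,\dots\}$ and vectors $e_j\in\{0,1\}^K$ with $|e_j|\ge2$ for $j\in I$. The probability that $\mathcal J=\{0\}\cup I$ and $\xi_j=e_j$ for all $j\in I$ is

$$\prod_{j\ge1}(1-q_j)\prod_{j\in I}\frac{\Pr(\xi_j=e_j)}{1-q_j}=B(\alpha)\frac{\alpha_1\cdots\alpha_K}{\phi}\prod_{j\in I}\frac{j^{1-|e_j|}\alpha^{e_j}}{j+\phi}.$$

Multiply by the densities $(j+\phi)e^{-(j+\phi)t_j}$ of $T_j$ for $j\in\{0\}\cup I$. All denominators cancel, and the result is

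$$B(\alpha)\,\alpha^\ell e^{-\phi t}\prod_{j\in I}j^{1-|e_j|}e^{-jt_j},\qquad\ell=(1,\dots,1)+\sum_{j\in I}e_j,\quad t=t_0+\sum_{j\in I}t_j .$$

The last product is free of $\alpha$. Regard it as a density on configurations $(I,(e_j),(t_j))$, and let $w$ be its image under the map to $(\ell,t)$. This proves (1).

For (b), we have, with $0^0=1$,

$$\Pr(M=m\mid y)\prod_ky_k^{\alpha_k-1}=\alpha^m\,y_{\min}^{\phi}\prod_k\frac{\{\log(y_k/y_{\min})\}^{m_k}}{y_k\,m_k!}.$$

Multiplying by (1), the law of $(Y,L,T,M)$ has density $\alpha^{L+M}e^{-\phi\tilde T}$ with respect to a measure free of $\alpha$. This density equals (2) and depends only on $(N,\tilde T)$, so it is also a density for $(Y,N,\tilde T)$ under the image measure. ∎

### S.2.2 Proof of Theorem 2

Define

$$D_1=\sum_k\alpha_k\log\frac{y_k}{y_{\min}},\qquad D_2=\sum_k\alpha_k\{h'(\phi)-h'(\alpha_k)\},\qquad D=K+D_1+D_2 .$$

We show that $D$ nearly equals the expected size of $N$, and that it nearly bounds the expected size of every $A$ from below.

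**Part 1: the size of $N$.** Level 0 contributes $K$ trials, and $M$ contributes $D_1$ on average. By (S.1), the probability of exactly one success at level $j\ge1$ is $(1-q_j)\phi/(j+\phi)$. That level therefore contributes on average

$$\sum_k\frac{\alpha_k}{j+\alpha_k}-\frac{\phi}{j+\phi}+\frac{\phi\,q_j}{j+\phi}.$$

By (S.3), the difference of the first two terms sums over $j$ to $D_2$. By (S.2), the third term is at most $f(\phi/j)$, where $f(u)=\frac u{1+u}\{1-(1+u)e^{-u}\}$. Since $f$ is increasing,

$$\sum_{j\ge1}f(\phi/j)\le\int_0^\infty f(\phi/x)\,dx=\phi\int_0^\infty\Big(\frac1{1+u}-e^{-u}\Big)\frac{du}u=\gamma\phi ,$$

by Dirichlet's integral for $\gamma$. Hence

$$D\le\mathbb E(|N|\mid y)\le D+\gamma\phi .\tag{S.4}$$

By (S.3), $D_1+D_2\le\phi\log(1/y_{\min})+\phi\sum_k\mu_k\log(y_k/\mu_k)$. The last sum is nonpositive, which proves (3).

**Part 2: the lower bound.** Let $\bar a=\mathbb E(A\mid y)$. We may assume it is finite. For $\mu'\in\mathbb S$, Jensen's inequality gives the EM minorization

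$$\log\frac{p(y;\mu',\phi)}{p(y;\mu,\phi)}=\log\mathbb E\Big\{\prod_k(\mu_k'/\mu_k)^{A_k}\,\Big|\,y\Big\}\ge\sum_k\bar a_k\log\frac{\mu_k'}{\mu_k}.\tag{S.5}$$

Up to a term free of $\mu$, we have $\log p(y;\mu,\phi)=\sum_k\log\mu_k+g(\mu)$, where

$$g(\mu)=\phi\sum_k\mu_k\log y_k-\sum_kh(\phi\mu_k)$$

is bounded on $\mathbb S$. Thus

$$g(\mu')-g(\mu)\ge\sum_k(\bar a_k-1)\log(\mu_k'/\mu_k).$$

Letting $\mu_k'\to0$, with the other coordinates bounded away from zero, shows that $\bar a_k\ge1$ for every $k$.

Now take $\mu'=(1-t)\mu+t\,e_*$, where $e_*$ is the vertex of the simplex at a coordinate minimizing $y_k$. Every ratio $\mu_k'/\mu_k$ is at least $1-t$, so

$$(|\bar a|-K)\log\frac1{1-t}\ge g(\mu)-g(\mu')=tD_1+\sum_k\{h(\phi\mu_k')-h(\alpha_k)\}.$$

A convex function vanishing at zero is superadditive on $[0,\infty)$. Using this and then the tangent inequality,

$$\sum_kh(\phi\mu_k')\ge h(t\phi)+\sum_kh\{(1-t)\alpha_k\}\ge h(t\phi)+\sum_k\{h(\alpha_k)-t\alpha_kh'(\alpha_k)\}.$$

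Consequently, by (S.3),

$$\sum_k\{h(\phi\mu_k')-h(\alpha_k)\}\ge tD_2-\int_0^{t\phi}\{h'(\phi)-h'(x)\}\,dx\ge tD_2-t\phi\log(e/t).$$

Put $c_t=-\log(1-t)/t$. Since $c_t\ge1$, these inequalities give $D\le c_t|\bar a|+\phi\log(e/t)$. With (S.4), this proves (4).

**Part 3: averaging over $Y$.** Since $\mathbb E\log Y_k=\psi(\alpha_k)-\psi(\phi)$, (S.3) gives

$$\mathbb ED=K+\phi\Lambda+\sum_k\alpha_k\Big(\frac1\phi-\frac1{\alpha_k}\Big)=1+\phi\Lambda .$$

With (S.4), this is the first assertion of (5).

For the rest, assume $\mathbb E|A|<\infty$. The difference of the two sides of (S.5) is smooth in $\mu'$ and is minimized at $\mu'=\mu$. For every $v$ with $\sum_kv_k=0$, the first and second order conditions are

$$\sum_k\frac{\bar a_kv_k}{\mu_k}=\phi\sum_kv_k\{\log y_k-\psi(\alpha_k)\},\qquad\sum_k\frac{\bar a_kv_k^2}{\mu_k^2}\ge\phi^2\sum_k\psi'(\alpha_k)v_k^2\ge\phi\sum_k\frac{v_k^2}{\mu_k}.$$

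The right side of the first identity has mean zero under the model. Hence $\mathbb EA_k/\mu_k$ does not depend on $k$, which is (c). Averaging the second condition and using (c) gives $\mathbb E|A|\ge\phi$.

Now average (4). With $t=1/2$,

$$\mathbb E|N|\le(1+\gamma+3\log2)\,\mathbb E|A|\le3.7\,\mathbb E|A| .$$

With $t=1/\Lambda$, the bound $\phi\le\mathbb E|N|/\Lambda$ gives

$$c_t\,\mathbb E|A|\ge\{1-(1+\gamma+\log\Lambda)/\Lambda\}\,\mathbb E|N| .$$

Since $c_t\le1/(1-t)$, this implies (6). ∎

### S.2.3 Proof of Proposition 1

By Theorem 2(c), the ratio of the two informations is $\mathbb E|N|/\mathcal I$, where $\mathcal I=\mu_1\mu_2\phi^2\{\psi'(\alpha_1)+\psi'(\alpha_2)\}$. Put $\varrho=\mu_1/\mu_2+\mu_2/\mu_1\ge2$. The lower bounds on $\psi'$ give $\mathcal I\ge\max(\phi,\varrho)$. Also,

$$\phi\Lambda\le\phi\sum_k\mathbb E\log(1/Y_k)=\varrho+\phi\sum_k\{h'(\phi)-h'(\alpha_k)\}.$$

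The term with the larger $\alpha_k$ is at most $\log2$ by (S.3). The other is at most $h'(\phi)-h'(0)\le\log(1+\phi)+\gamma$. By (5),

$$\mathbb E|N|/\mathcal I\le\tfrac32+2\gamma+\log2+\log(1+\phi)<4+\log(1+\phi).\qquad∎$$

### S.2.4 Proof of Proposition 2

By (3) and the Pólya-Gamma mean, steps 1–3 satisfy $\mathbb E\sum_i(|N_i|+\omega_i)\le b$, for a finite $b$ not depending on the current $\beta$. With probability at least $1/2$, the pair $(N,\omega)$ therefore lies in the compact set where this sum is at most $2b$.

The normal density in step 4 is positive and jointly continuous in its argument and in $(N,\omega)$. On that set it is thus at least some $\epsilon>0$ throughout the unit ball. So $P(\beta,\cdot)$ dominates $\epsilon/2$ times Lebesgue measure on the unit ball, for every $\beta$. This is Doeblin's condition. The next full state depends only on the current $\beta$, so the full chain is uniformly ergodic too. ∎

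### S.2.5 Proof of Theorem 3

Constants $c,C>0$ depend only on $(\phi,\tau,R,\delta)$ and may change between occurrences. We may assume that $n$ exceeds any such constant, since otherwise the claimed probability bound can be made vacuous.

Let $\mu(\eta)=1/(1+e^{-\eta})$ and $m(\eta)=\psi\{\phi\mu(\eta)\}-\psi\{\phi-\phi\mu(\eta)\}$. The function $m$ has positive derivative, and $\mathbb E(z_i\mid x_i)=m(x_i^\top\beta^*)$. Up to a constant, the negative log-likelihood is $U(\beta)=\sum_iv(x_i^\top\beta;z_i)$, where

$$v(\eta;z)=-\log\mu-\log(1-\mu)+h(\phi\mu)+h(\phi-\phi\mu)-\phi\mu z,\qquad\mu=\mu(\eta).$$

Since $h$ is smooth on $[0,\phi]$, the derivatives of $v$ in $\eta$ satisfy

$$v'(\eta;z)=\phi\mu'(\eta)\{m(\eta)-z\},\qquad|v'|+|v''|+|v'''|\le C(1+|z|).\tag{S.6}$$

Write $w_i=1+|z_i|$. We need two lemmas. The first follows the approach of Mei et al. (2018) to nonconvex empirical risks.

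**Lemma S.1.** *There is a constant $r\in(0,1]$ such that, with probability at least $1-C/n$, the following hold for all unit vectors $u$:*

1. $\sum_iw_i\{1+(x_i^\top u)^2\}\le Cn$;
2. $\|\nabla U(\beta^*)\|\le n/\log n$;
3. $u^\top\nabla^2U(\beta)u\ge cn$ *whenever* $\|\beta-\beta^*\|\le r$;
4. $u^\top\nabla U(\beta^*+du)\ge cn$ *whenever* $r\le d\le n^2$.

*Proof.* Drop the index $i$, and put $\eta^*=x^\top\beta^*$. Given $x$, the variable $z$ is a difference of logarithms of gamma variables with shapes $\phi\mu(\pm\eta^*)$. A $\mathrm{Gamma}(a)$ variable is distributed as a $\mathrm{Gamma}(1+a)$ variable times an independent uniform variable raised to the power $1/a$. Hence $\mathbb E(w^q\mid x)\le C_qe^{q|\eta^*|}$. Since $\eta^*$ is sub-Gaussian, $\mathbb Ew^q\le C_q$ for every $q\ge1$.

Consider the functions

$$w\{1+(x^\top u)^2\},\qquad v'(x^\top\beta;z)\,x^\top u,\qquad v''(x^\top\beta;z)(x^\top u)^2,$$

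indexed by $\|u\|=1$ and $\|\beta-\beta^*\|\le n^2$. We claim that, with probability at least $1-C/n$, all their sample means are within $1/\log n$ of their expectations.

Let $F=\{w\le n^{\delta/4},\ \|x\|\le n\}$. The moment bounds and $\mathbb E\|x\|^4\le Cp^2$ give $\Pr(F^c)\le C/n^2$. All observations thus lie in $F$ with probability at least $1-C/n$. By the Cauchy–Schwarz inequality, multiplying any of the functions by $1_F$ changes its expectation by at most $C/n$.

Each truncated function has sub-exponential norm at most $Cn^{\delta/4}$. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), its sample mean deviates by more than $1/(2\log n)$ with probability at most $2\exp(-cn^{1-\delta/2}/\log^2n)$. The truncated functions are $Cn^4$-Lipschitz in $(\beta,u)$, and the index set has an $n^{-5}$-net with at most $\exp(Cn^{1-\delta}\log n)$ points. A union bound proves the claim.

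It remains to bound the expectations. Statement 1 follows from the moment bounds, and statement 2 from $\mathbb E\{v'(\eta^*;z)\mid x\}=0$.

By the Paley–Zygmund and Markov inequalities, there are constants $a,b>0$ such that $F_u=\{|x^\top u|\ge a,\ |\eta^*|\le b\}$ has probability at least $c$ for every $u$. Therefore

$$\mathbb E\{v''(\eta^*;z)(x^\top u)^2\}=\mathbb E\{\phi\mu'(\eta^*)m'(\eta^*)(x^\top u)^2\}\ge c .$$

By (S.6) and Hölder's inequality, replacing $\eta^*$ by $x^\top\beta$ on the left changes it by at most $C\|\beta-\beta^*\|$. A small constant $r$ gives statement 3.

Finally, let $\eta=\eta^*+d\,x^\top u$ with $d\ge r$. Since $m$ is increasing,

$$\mathbb E\{v'(\eta;z)\,x^\top u\}=\mathbb E\{\phi\mu'(\eta)\,|m(\eta)-m(\eta^*)|\,|x^\top u|\}.$$

The function $\phi\mu'(\eta)|m(\eta)-m(\eta^*)|$ is positive and continuous on $\{|\eta^*|\le b,\ |\eta-\eta^*|\ge ra\}$. It tends to 1 as $|\eta|\to\infty$, uniformly over $|\eta^*|\le b$, because $\psi(x)\sim-1/x$ at zero. It is therefore bounded below on that set by a positive constant. Restricting the expectation to $F_u$ gives statement 4. ∎

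Let $G_\beta$ be the law of $Z=(N,\omega)$ given $\beta$. The second lemma is an instance of the shifted composition rule of Altschuler and Chewi (2023).

**Lemma S.2.** *For any random pair $(\beta,\beta')$ with marginal laws $\nu$ and $\nu'$,*

$$\mathrm{KL}(\nu P\,\|\,\pi)\le\mathrm{KL}(\nu'\,\|\,\pi)+\mathbb E\,\mathrm{KL}(G_\beta\,\|\,G_{\beta'}).$$

*Proof.* Compare two laws for $(\beta',\beta,Z)$. Under the first, the pair has its given law and $Z\sim G_\beta$. Under the second, $\beta'\sim\pi$, the conditional law of $\beta$ given $\beta'$ is unchanged, and $Z\sim G_{\beta'}$. By the chain rule, their divergence is the right side. Applying step 4 of Algorithm 1 to $Z$ produces $\nu P$ under the first law and $\pi$ under the second. The data processing inequality concludes. ∎

We now fix a dataset satisfying Lemma S.1. Let $V(\beta)=U(\beta)+\|\beta\|^2/(2\tau^2)$, shifted so that $V(\beta^*)=0$, and write $\pi=e^{-V}/\mathcal Z$. Put

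$$d=\|\beta-\beta^*\|,\qquad W(\beta)=nd+d^2,\qquad B_0=\{d\le r\}.$$

By (S.6) and statement 1, $\|\nabla U\|\le Cn$ everywhere. Hence

$$\|\nabla V(\beta)\|\le C(n+d),\qquad|V|\le CW,\qquad(\beta-\beta^*)^\top\nabla V(\beta)\ge cW(\beta)\quad\text{for }d\ge r.\tag{S.7}$$

The last bound follows from statement 4 when $d\le n^2$. When $d>n^2$, it holds because the gradient of the prior term dominates $\nabla U$.

**Part 1: a quadratic bound.** Define $Q(\beta'\mid\beta)=V(\beta')+\mathrm{KL}(G_\beta\,\|\,G_{\beta'})$. By (2) and (8), the measure $e^{-V(\beta')}G_{\beta'}$ has density

$$\exp\Big[\sum_i\Big\{\kappa_ix_i^\top\beta'-\tfrac12\omega_i(x_i^\top\beta')^2\Big\}-\frac{\|\beta'\|^2}{2\tau^2}\Big]$$

with respect to a measure free of $\beta'$. It follows that $Q(\cdot\mid\beta)$ is quadratic, with Hessian

$$H_\beta=\sum_i\bar\omega_ix_ix_i^\top+\tau^{-2}I,\qquad\bar\omega_i=\mathbb E(\omega_i\mid\beta)\le\frac{Cw_i}{1+|x_i^\top\beta|}.$$

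The bound on $\bar\omega_i$ uses (3) and the Pólya-Gamma mean. In particular, $H_\beta\preceq CnI$. Since $Q(\cdot\mid\beta)\ge V$ with equality at $\beta$, the two functions have the same gradient at $\beta$. For $\beta_s=(1-s)\beta+sb$ we therefore have

$$Q(\beta_s\mid\beta)=V(\beta)-s(\beta-b)^\top\nabla V(\beta)+\tfrac{s^2}2(\beta-b)^\top H_\beta(\beta-b).\tag{S.8}$$

Let $B_1=\{d\le r_1\}$, for a small constant $r_1\le r$. Take $b\in B_1$ and $\beta\notin B_0$. By (S.7),

$$|(b-\beta^*)^\top\nabla V(\beta)|+|V(b)|\le Cr_1(n+d)\le Cr_1W(\beta)/r .$$

We can thus fix $r_1$ and a constant $c_1>0$ such that $(\beta-b)^\top\nabla V(\beta)+V(b)\ge2c_1W(\beta)$. Moreover, by statement 1 and $d\ge r$,

$$(\beta-b)^\top H_\beta(\beta-b)\le C\sum_iw_i\{|x_i^\top\beta|+(x_i^\top b)^2\}+Cd^2\le CW(\beta).$$

If instead $\beta\in B_0$, statement 3 gives

$$(\beta-b)^\top\nabla V(\beta)+V(b)\ge V(\beta)+cn\|\beta-b\|^2 .$$

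Define $\tilde V=V$ on $B_0$ and $\tilde V=c_1W$ elsewhere. In both cases, a small constant $s\in(0,1)$ absorbs the last term of (S.8). This gives

$$Q(\beta_s\mid\beta)\le V(\beta)-s\tilde V(\beta)+sV(b)\qquad\text{for all }\beta\in\mathbb R^p,\ b\in B_1 .\tag{S.9}$$

**Part 2: tail integrals.** Statements 2 and 3 give $V\ge cW$ for $r_1\le d\le r$. Integrating the last bound of (S.7) along rays extends this to all $d\ge r_1$. Also, $V\le C$ on the ball $\{d\le1/n\}$, so $\mathcal Z\ge e^{-Cp\log n}$. Since $p\log n=o(n)$, for each fixed $a>0$ there is $c_a>0$ such that, for large $n$,

$$\int_{B_1^c}e^{-aW}\le e^{-ar_1n}(4/a)^{p/2}\le e^{-c_an}\mathcal Z .\tag{S.10}$$

Let $\pi_1$ be $\pi$ conditioned on $B_1$. Then $\mathrm{KL}(\pi_1\,\|\,\pi)=-\log\pi(B_1)\le e^{-cn}$.

**Part 3: contraction.** Let $\mathrm{KL}(\nu\,\|\,\pi)<\infty$, and write $\mathcal H(\nu)=\int\nu\log\nu$. Since $\pi$ has Gaussian tails, $\nu$ has a finite second moment. All terms in

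$$\mathrm{KL}(\nu\,\|\,\pi)=\mathcal H(\nu)+\nu(V)+\log\mathcal Z$$

are therefore finite.

We use the displacement convexity of entropy (McCann, 1997). For densities $\nu$ and $\pi_1$ with finite second moments and entropies, it provides a coupling $(\beta,b)$ under which $\beta_s$ has a density $\nu_s$ with $\mathcal H(\nu_s)\le(1-s)\mathcal H(\nu)+s\mathcal H(\pi_1)$. Apply Lemma S.2 to $(\beta,\beta_s)$, and then use (S.9):

$$\begin{aligned}\mathrm{KL}(\nu P\,\|\,\pi)&\le\mathcal H(\nu_s)+\mathbb E\,Q(\beta_s\mid\beta)+\log\mathcal Z\\&\le\mathrm{KL}(\nu\,\|\,\pi)-s\{\mathcal H(\nu)+\nu(\tilde V)+\log\mathcal Z\}+s\,\mathrm{KL}(\pi_1\,\|\,\pi).\end{aligned}$$

By (S.7), there is a constant $\theta\in(0,1)$ with $\theta V\le c_1W/2$. Write $\tilde V=\theta V+(1-\theta)V_2$. Then $V_2=V$ on $B_0$, and $V_2\ge c_1W/2$ elsewhere. By (S.10), $\int e^{-V_2}\le(1+e^{-cn})\mathcal Z$. Nonnegativity of relative entropy gives

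$$\mathcal H(\nu)+\nu(V_2)+\log\mathcal Z\ge-e^{-cn}.$$

The expression in braces is therefore at least $\theta\,\mathrm{KL}(\nu\,\|\,\pi)-e^{-cn}$, and

$$\mathrm{KL}(\nu P\,\|\,\pi)\le(1-s\theta)\,\mathrm{KL}(\nu\,\|\,\pi)+2e^{-cn}.\tag{S.11}$$

**Part 4: arbitrary starting points.** Let $\nu_Z$ be the normal law in step 4 of Algorithm 1. By convexity, with $Z\sim G_\beta$,

$$\mathrm{KL}\{P(\beta,\cdot)\,\|\,\pi\}\le\mathbb E\{\mathcal H(\nu_Z)+\nu_Z(V)\}+\log\mathcal Z .$$

We bound the three terms uniformly in $\beta$.

- We have $\mathcal H(\nu_Z)\le\frac12\log\det\Sigma_\omega^{-1}\le\frac12\mathrm{tr}\,\Sigma_\omega^{-1}$. The mean of the last quantity is $\frac12\mathrm{tr}\,H_\beta\le Cnp$.
- We have $V(b)\le C(n^2+\|b\|^2)$, and the second moment of $\nu_Z$ is at most $\tau^2p+\tau^4\|X\|_{\rm op}^2\|\kappa\|^2$. Here $\|X\|_{\rm op}^2\le Cn$. Since $2|\kappa_i|$ is Poisson with mean at most $\phi w_i$, we get $\mathbb E\|\kappa\|^2\le C(\sum_iw_i)^2\le Cn^2$.
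- By Part 2, $\mathcal Z\le2\int_{B_1}e^{-V}\le e^{Cn}$.

Thus $\mathrm{KL}\{P(\beta,\cdot)\,\|\,\pi\}\le Cn^3$ for every $\beta$.

Let $\varepsilon(t)=\sup_\beta\|P^t(\beta,\cdot)-\pi\|_{\rm TV}$. Iterating (S.11) and applying Pinsker's inequality gives

$$\varepsilon(t)\le Cn^{3/2}e^{-c_2t},\qquad1\le t\le n,$$

for a constant $c_2>0$. For large $n$, it follows that $2\varepsilon(n)\le e^{-c_2n/2}$. The standard inequality $\varepsilon(t+n)\le2\varepsilon(n)\varepsilon(t)$ now yields

$$\varepsilon(t)\le Cn^{3/2}e^{-c_2t/2}\le n^2e^{-c_2t/2}\qquad\text{for all }t\ge1.\qquad∎$$
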